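# Universal Transformers of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal transformer has frozen weights and is programmed through its token embeddings. Liu, Andoni and Hsu (2026) constructed such models with embedding dimension exponential in the depth of the target. We determine the dimension needed for simulation to high accuracy. For targets of width $D$ with $P$ weights, on contexts containing $k$ distinct tokens, it is $\Theta(D+P/k)$. Our construction spreads an erasure code of the target's weights over the vocabulary, and attention decodes them from whichever tokens are present. No prompt is added. For $k=O(D)$ the guarantee covers every such context; for larger $k$ it holds for each context with high probability over a hash of the vocabulary. Once $k\ge P/D$, the frozen model is only a constant factor wider than the target. We also show that randomly initialized transformers are universal at width linear in $D$, and that their width is optimal for deep targets with an unrestricted residual stream.

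## 1 Introduction

Liu, Andoni and Hsu [1] call a transformer *universal* if a change of input embedding makes it simulate any member of a given class. The notion adapts Valiant's universal circuits [2]. It also bears on the experiments of Zhong and Andreas [3], in which random transformers solve algorithmic tasks with only their embeddings and unembeddings trained.

Valiant's circuit is larger than its targets by only a logarithmic factor. The overhead in [1] is much greater. For $L$ attention layers with $H\ge2$ heads, the embedding dimension $m$ grows as $H^L$. With gated MLPs of width $r$ it grows as $(2Hr)^L$. This leaves open how efficiently embeddings can replace weights.

Counting suggests a limit. A context with $k$ distinct tokens shows the frozen network only $k$ rows of the embedding table, that is, $mk$ numbers. A target with $P$ weights should therefore require $mk\gtrsim P$. Meeting this bound is harder, because the table is written before we know which rows will appear.

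We show that it can be met. To store a matrix $W$, give each token $v$ a vector $a_v$ and put $(a_v,a_vW)$ in its embedding. A sufficiently varied context then poses a noiseless regression problem with solution $W$. Attention can solve this problem, and one matrix inversion serves all the weight matrices.

**Our contributions.** Let $D$ bound the width of the target's layers. Below, $t$ is logarithmic in the depth, vocabulary size and context length, and doubly logarithmic in the inverse error.

- **Sparse universal transformers.** The targets may contain attention, gated or non-gated MLPs, residual connections and layer normalization.

  **Theorem 1.1** (informal version of Corollary 3.2). *A fixed transformer of depth $2L+t+1$ and width $O(D+P/k)$, where $P=LD^2$, simulates every $L$-layer target of width $D$ on contexts with $k$ distinct tokens. For $k\ge 24LD$ its width is $8D+4$.*

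- **Random universal transformers.** A random layer disturbs every later layer, and [1] controls this with separate constraints for each path through the network. We periodically rewrite the computed features in directions chosen by the embedding, which needs far fewer constraints.

  **Theorem 1.2** (informal version of Theorem 3.3). *For targets without normalization, a random transformer of width $O((L+t)^2D)$ is almost surely universal on contexts with $4D$ distinct tokens. With $k\le4D$ distinct tokens, Gaussian weights and width $O((LD+tk)^2/k)$ suffice with high probability.*

- **Lower bounds.** These make no assumption about attention patterns.

  **Theorem 1.3** (informal version of Theorem 4.1). *Width $\Omega(D+P/k)$ is necessary. In particular, a simulator that handles all contexts needs width $\Omega(P)$.*

Unlike [1], we allow an arbitrarily small error and additional layers, and we assume that the context has many distinct tokens. Theorem 1.3 shows that this assumption is necessary for any width below the order of $P$.

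### 1.1 Related work

**Weights stored in tokens.** Giannou et al. [4] and Panigrahi et al. [5] place a model's weights in dedicated input positions and apply them by attention. The latter also trade width against the number of such positions. Our use of attention as a programmable linear map comes from these works, and linearizing softmax at small logits appears in [4]. In our setting there are no dedicated positions, and the simulator does not control which tokens occur.

**Coding and in-context regression.** Storing data so that any sufficiently large set of shares recovers it is Rabin's information dispersal [6]. Attention can solve regression problems in context [7], in particular by Newton's iteration for the inverse [4, 8, 9]. We use that iteration as the decoder.

**Random networks.** We take from [1] the method of proving generic rank conditions by exhibiting one witness. Hsu and Lai [10] show that soft prompts make a random attention layer approximate Hölder functions, at rates governed by the dimension of the domain. Giannou, Rajput and Papailiopoulos [11] simulate networks inside random ones by tuning normalization parameters in every layer. Here only the token embedding is tuned.

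## 2 Preliminaries

**Notation.** Vectors are rows, and the rows of $Z\in\mathbb R^{n\times d}$ are positions. We write $|Z|$ for the largest Euclidean norm of a row and $\|W\|$ for the spectral norm. Thus $|ZW|\le|Z|\|W\|$, and left multiplication by a row-stochastic matrix does not increase $|Z|$. Inputs are matrices $X\in\mathbb R^{n\times d_{\rm in}}$. A *token input* has one-hot rows over a vocabulary of size $d_{\rm in}=V$. Constants in $O(\cdot)$ are absolute.

### 2.1 Standard transformer

We separate a layer's weights from its nonlinearity. A *core* of size $D$ is a map $\phi:\mathbb R^{n\times D}\to\mathbb R^{n\times D}$, defined for all $n$. It applies one of the following operations to fixed disjoint blocks of columns and pads the result with zeros:

- attention, $(Q_h,K_h,V_h)_h\mapsto(\operatorname{softmax}(Q_hK_h^\top)V_h)_h$, possibly masked;
- an MLP, $G\mapsto\sigma(G)$, or a gated MLP, $(G,G')\mapsto\sigma(G)\odot G'$, where $\sigma$ is ReLU, SiLU or GELU;
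- row normalization, $z\mapsto z/\sqrt{1+\|z\|^2}$.

Every core has $\phi(0)=0$. Since softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, every core also satisfies
$$|\phi(Z)-\phi(Z')|\le5Dr^2|Z-Z'|\qquad\text{if } |Z|,|Z'|\le r \text{ and } r\ge1.\tag{1}$$

**Transformer class.** Fix cores $\phi_1,\dots,\phi_L$. A target $\mathcal T\in\mathrm{TF}_w$ has states $X^l\in\mathbb R^{n\times w}$ and computes
$$X^0=XW_E,\qquad X^l=X^{l-1}W_S^l+\phi_l(X^{l-1}W_I^l)W_O^l,\qquad \mathcal T(X)=X^LW_U\in\mathbb R^{n\times D}.$$
Taking $W_S^l=I$ gives residual layers. Taking $W_S^l=0$ gives the attention-only class of [1]. A constant state coordinate supplies biases. With the surrounding linear maps, the normalization core then gives RMSNorm and LayerNorm with learned scale and bias and any positive stabilizer.

Put $P=LDw$, so that the layers of a residual target have $2P$ weights. The usual architectures fit in the case $w=D$, with $D$ a constant multiple of the model dimension.

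Fix $B\ge\max(D,2)$ and $0<\varepsilon\le1/2$. We call $\mathcal T$ *bounded on $X$* if $|W_E|\le B$, its other matrices have spectral norm at most $B$, and $|X^l|\le B$ for all $l$.

### 2.2 Universal transformer

A *backbone* of width $m$ starts from $Z=XE$, where $E\in\mathbb R^{d_{\rm in}\times m}$. It applies residual layers of the forms
$$Z\leftarrow Z+\phi(ZR_I)R_O,\qquad Z\leftarrow Z+\sum_h\operatorname{softmax}\!\big(ZR_Q^h(ZR_K^h)^\top\big)ZR_V^hR_O^h,$$
and outputs $\mathrm{UT}(X,E)=ZU$. The matrices $R$ and $U$ are fixed. As in [1], the value dimension of a head may exceed its query dimension.

**Definition 2.1.** An embedding $E$ *simulates* $\mathcal T$ on $X$ if $|\mathrm{UT}(X,E)-\mathcal T(X)|\le\varepsilon$. A backbone is *universal for $\mathrm{TF}_w$ on a set $\mathcal X$* if each $\mathcal T\in\mathrm{TF}_w$ has one embedding that simulates it on every $X\in\mathcal X$ on which it is bounded.

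### 2.3 Diverse contexts

A token input is *$(k,\rho)$-diverse* if at least $k$ different tokens each occupy at least a $\rho$ fraction of its positions. This includes every input of length at most $1/\rho$ with $k$ distinct tokens, as well as inputs of unbounded length.

The constructions use a linear-algebraic form of this condition. A *code* of dimension $s$ with $g$ classes is a matrix $C\in\mathbb R^{d_{\rm in}\times s}$ together with a partition of the vocabulary into $g$ classes. For real-valued inputs we take $g=1$. Let $a_i$ be row $i$ of $XC$. Let $I_\gamma$ be the set of positions in class $\gamma$, and let $\Sigma_\gamma$ be the covariance of $a_i$ for uniform $i\in I_\gamma$.

**Definition 2.2.** For $\kappa\ge2$, an input is *$\kappa$-spanning* if $|XC|\le1$, every $I_\gamma$ has at least $n/\kappa$ elements, and $\Sigma_\gamma\succeq I/\kappa$ for every $\gamma$.

**Lemma 2.3.** *There is $C\in\mathbb R^{V\times s}$ with the following property for every partition and every $\rho$. If each class contains $4s$ tokens of frequency at least $\rho$, then the input is $\kappa$-spanning with $\kappa=900s^4V^4/\rho$.*

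The proof is in Appendix A.

## 3 Constructing universal transformers

For a sufficiently large absolute constant $c_0$ and for $\chi\ge1$, define
$$t(\chi)=\big\lceil\log_2\big(c_0\,\kappa\ln(\chi B^L/\varepsilon)\big)\big\rceil .$$

### 3.1 Sparse universal transformer

**Theorem 3.1.** *Let $s\le D$, $g\ge1$ and $t=t(1)$. There is a backbone of depth $2L+t+1$ and width*
$$m=O\big(D+LD^2/(gs)\big)$$
*that is universal for $\mathrm{TF}_D$ on the $\kappa$-spanning inputs of any code of dimension $s$ with $g$ classes. Each of its matrices has $O(m)$ nonzero entries. For token inputs, the entries of $E$ can be fixed-point numbers with $O(\log(1/\varepsilon)+L\log B+t\log\kappa)$ bits.*

**Corollary 3.2.** *Let $4\le k\le V$ and $P=LD^2$. There is a backbone of width $O(D+P/k)$ and depth*
$$2L+O\big(\log(LV/\rho)+\log\log(B/\varepsilon)\big)$$
*with the following guarantee for $\mathrm{TF}_D$.*

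1. *If $k<16D$, it is universal on all $(k,\rho)$-diverse inputs.*
2. *If $k\ge16D$, the embedding depends on the target and on a random partition of the vocabulary. On each $(k,\rho)$-diverse input on which the target is bounded, it simulates the target with probability at least $1-3Le^{-D}$.*

*For $k\ge24LD$ the width is $8D+4$.*

For real inputs with $d_{\rm in}=D$, take $C=I$ in Theorem 3.1. The width is then $O(LD)$, and the whole embedding matrix has $O(P)$ entries.

**Proof sketch.** Suppose $g=1$, and let $A$ be $XC$ with its mean row subtracted. For each $s$-row slice $M$ of a weight matrix, the embedding and one centering layer make $AM$ available. Newton's iteration computes $F\approx A\Sigma^{-1}$, using one attention layer per step. A head with queries $Y$, keys $\eta F$ and values $AM/\eta$ then returns, for small $\eta$, approximately
$$\tfrac1nYF^\top AM\approx YM .$$
We call such a head a *router*. Routers apply the target's linear maps, and fixed layers apply its cores. With several classes, each class stores a different part of the weights. Appendix B gives the full proof.

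### 3.2 Random universal transformer

Let $g=1$. Assume that $s$ divides $D$; padding achieves this and at most doubles $D$. Put
$$p=2ts+3LD+D,\qquad d_0=p+2p\,(t+LD/s).$$
Consider backbones of the following shape.

- The first layer has one head, with query dimension $1$ and value dimension $d_0$.
- The next $t$ layers have one router head each.
- For $l=1,\dots,L$, a layer with core $\phi_l$ is followed by a layer with $D/s$ router heads.

Here a router head is an ordinary head with query dimension $s$ and value dimension $2p$.

**Theorem 3.3.** *Suppose each core is attention, a gated MLP or a ReLU MLP. Let*
$$m\ge2d_0+2,\qquad\text{where } 2d_0+2=O\big((LD+ts)^2/s\big).$$
*Draw all backbone matrices, including $U$, independently. In each case below, the backbone is universal on $\kappa$-spanning inputs, simultaneously for every code of dimension $s$ and every class $\mathrm{TF}_w$.*

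1. *If $s=D$, $t=t(1)$ and the distributions are absolutely continuous, this holds with probability $1$.*
2. *If $t=t\big(D^5(6L/\beta)^3\big)$ and the entries are independent centered Gaussians, this holds with probability at least $1-\beta$. The variance may depend on the layer and on the type of matrix.*

For $4\le k\le4D$, take $s=\lfloor k/4\rfloor$ and apply Lemma 2.3. This gives width $O((LD+tk)^2/k)$ on all $(k,\rho)$-diverse inputs. A gated core with a constant linear branch also simulates a non-gated SiLU or GELU layer.

**Proof sketch.** A router's values come from the embedding, so the embedding chooses the directions in which it writes. Every later query, key and core can therefore receive a prescribed linear function of its output.

Two kinds of interference remain. Later routers average what earlier routers wrote. Since averaging twice is the same as averaging once, all these paths collapse into one extra linear constraint for each later query, key or core coordinate. Cores also write in uncontrolled directions. We make those writes small, with each one much larger than all earlier errors, and let the next router amplify it. Appendix C gives the full proof.

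### 3.3 Precision and masking

In Theorem 3.1, $O(\log(1/\varepsilon))$ bits per entry suffice as $\varepsilon\to0$. The proof of Theorem 3.3 uses $L+t$ geometrically separated scales, with constants that depend on the sampled backbone. We do not claim a uniform bit bound there.

The target's cores may be causally masked, but the layers we add are unmasked. They may instead attend only to a fixed initial segment of the input. If that segment is spanning and $|XC|\le1$, both proofs apply with all averages taken over the segment. This gives autoregressive simulation after any sufficiently diverse prefix.

## 4 Optimality

Let the cores alternate between attention and gated MLPs with $\lfloor D/2\rfloor$ hidden units, starting with attention. The attention may be unmasked or causal, and it has at least two value coordinates. A *decoder* is an arbitrary function of $XE$, used in place of the backbone.

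**Theorem 4.1.** *There are constants $c_1,c_2>0$ such that the following holds. Let $L,D\ge8$, $D\le w\le LD$, $3\le k\le V$, $\varepsilon\le c_1$, $B\ge(LDk)^{c_2}$ and $\rho\le1/(LD+k)$.*

*Consider a decoder and a map $\mathcal T\mapsto E$, which may share randomness. Suppose that for every $\mathcal T\in\mathrm{TF}_w$, and every $(k,\rho)$-diverse input on which $\mathcal T$ is bounded, simulation succeeds with probability at least $2/3$.*

1. *If the entries of $E$ lie in a fixed set of size $2^b$, then*
$$m\ge c_1\Big(D+\frac Pk\Big)\frac{\log(1/\varepsilon)}{b}.$$
2. *Suppose the decoder is a backbone with at most $S$ weights, built from attention and from plain or gated ReLU or SiLU layers. If $\log(1/\varepsilon)\ge(SLDk)^{c_2}$, then $m\ge c_1(D+P/k)$, even when $E$ has arbitrary real entries.*

The proof, in Appendix D, stores a table of $\Omega(P)$ numbers in the target and addresses it through token frequencies.

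By part 1, Corollary 3.2 is optimal up to a constant factor for all sufficiently small $\varepsilon$. In its randomized case we assume $D\ge\ln(9L)$, so that it succeeds with probability at least $2/3$. At constant $\varepsilon$, the gap is at most the order of the number of bits per entry.

Part 2 applies to the random backbone, whose size grows only polynomially in $\log\log(1/\varepsilon)$. Take $w=LD$, so that $P=L^2D^2$, and take $B$, $1/\rho$ and $\log(1/\varepsilon)$ to be suitable powers of $VLD$. Then $t=O(\log(VLD))$. For $4\le k\le4D$ with $k\log(VLD)\le LD$, Theorem 3.3 gives width $O(P/k)$. In this regime, designed backbones of comparable size improve on random ones by at most a constant factor.

## 5 Conclusion and future work

Embedding entries can replace transformer weights at a constant rate, provided that we count only the entries visible in the context. Designed backbones achieve this rate for targets of the usual shape, and random backbones achieve it for deep targets with a wide residual stream.

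For $w=D$, the random construction is wider than the designed one by a factor of about $L$, and we do not know whether this is necessary. The random construction also excludes normalization. It remains open to remove the random partition for $k\gg D$. Finally, our results concern representation, and we have not tested whether gradient descent finds these embeddings.

## A Codes, linearization and inversion

**Proof of Lemma 2.3.** Draw the rows $C_v$ independently and uniformly from $[-s^{-1/2},s^{-1/2}]^s$, so that $\|C_v\|\le1$. A unit vector $u$ has a coordinate of magnitude at least $s^{-1/2}$. Hence $u\cdot C_v$ has density at most $s/2$.

Let $\theta=1/(30s^2V^2)$. Call a set of $4s$ tokens *bad* if some unit $u$ and some $z\in[-1,1]$ satisfy $|u\cdot C_v-z|<\theta$ throughout the set. Round $u$ and $z$ to $\theta$-nets, which together have at most $(3/\theta)^{2s}$ pairs. The inequalities then hold with $3\theta$. So the probability that a bad set exists is at most
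$$V^{4s}(3/\theta)^{2s}(3s\theta)^{4s}=(27s^2V^2\theta)^{2s}<1.$$

Fix $C$ with no bad set. For a class $\gamma$ and a unit $u$, let $z$ be the mean of $u\cdot a_i$ over $I_\gamma$. One of the $4s$ frequent tokens of the class deviates from $z$ by at least $\theta$. Thus $u\Sigma_\gamma u^\top\ge\rho\theta^2=1/\kappa$. The class also occupies at least $\rho n\ge n/\kappa$ positions. ∎

**Lemma A.1** (Linearization). *Let $\pi=\operatorname{softmax}(z_1,\dots,z_q)$, where $|z_i|\le\lambda\le1$. Then $q\pi_i=1+O(\lambda)$. If $\sum_iv_i=0$ and $\|v_i\|\le\nu$, then*
$$\sum_i\pi_iv_i=\frac1q\sum_iz_iv_i+O(\lambda^2\nu).$$

*Proof.* Taylor expansion gives $q\pi_i=1+z_i-\bar z+O(\lambda^2)$, where $\bar z$ is the mean of the $z_i$. The term $1-\bar z$ contributes nothing because the $v_i$ sum to zero. ∎

**Lemma A.2** (Newton's iteration). *Let $I/\kappa\preceq\Sigma\preceq I$. Set $f_0=I$ and $f_{j+1}=2f_j-f_j^2\Sigma$. Then $f_j$ is symmetric, $\|f_j\|\le\kappa$, and*
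$$\|I-f_t\Sigma\|\le\zeta:=e^{-2^t/\kappa}.$$

*Proof.* Each $f_j$ is a polynomial in $\Sigma$, and $I-f_{j+1}\Sigma=(I-f_j\Sigma)^2$. Hence $f_j=\Sigma^{-1}\big(I-(I-\Sigma)^{2^j}\big)$, and the claims follow eigenvalue by eigenvalue. ∎

On a spanning input, $\|a_i\|\le1$ implies $\Sigma_\gamma\preceq I$, so the lemma applies. For $t=t(\chi)$ we have
$$\zeta\le\big(\varepsilon/(\chi B^L)\big)^{c_0}.\tag{2}$$

## B Proof of Theorem 3.1 (sparse universal transformer)

We may assume $g\le\kappa$, since otherwise no input is spanning. Let $\eta=\varepsilon B^{-c_0L}\kappa^{-c_0t}$. Write $\gamma_i$ for the class of position $i$, and $\tilde a_i$ for $a_i$ minus its class mean. Thus $\|\tilde a_i\|\le2$.

**Normal form.** Use a workspace of width $\omega=s\lceil3D/s\rceil\le4D$, consisting of three blocks of width $D$ and zero padding. Put $W_I^{L+1}=W_U$ and
$$Y^l=[X^l,\;X^lW_I^{l+1},\;0].$$
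The backbone's $l$-th core layer applies $\phi_l$ to the second block and adds the result to the third. Starting from $Y^{l-1}$, this layer followed by the linear map
$$M_l:[x,y,z]\mapsto[x',\,x'W_I^{l+1},\,0],\qquad x'=xW_S^l+zW_O^l,$$
produces $Y^l$. We have $\|M_l\|\le B^{O(1)}$. The unembedding selects the second block.

Cut $M_l-I$ into slices $M_{l,h}\in\mathbb R^{s\times\omega}$. If $Y_h$ is the corresponding group of $s$ columns of $Y$, then
$$YM_l=Y+\sum_hY_hM_{l,h}.$$
Distribute the $L\omega/s$ slices evenly among the $g$ classes, in a fixed way.

**Define the embedding.** Row $i$ of $XE$ consists of:

- row $i$ of $Y^0$, in the workspace;
- a key register holding $\eta a_i$ and a value register holding $a_i/\eta$;
- one slot holding $2^ta_iM/\eta$ for each slice $M$ assigned to class $\gamma_i$;
- the four numbers $1,\gamma_i,\mu\gamma_i,\mu\gamma_i^2$, where $\mu=\lceil6\ln(1/\eta)\rceil$.

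Different classes reuse the same slots. For token inputs the row depends only on the token. For real inputs we omit the last four numbers, and the row is linear in the input. The width is
$$m=\omega+2s+4+\omega\lceil L\omega/(gs)\rceil.\tag{3}$$

For token inputs, keep the last four integers exact, and round the rest so that the workspace and each register and slot change by at most $\eta^3$. This takes $O(\log(1/\eta))$ bits per entry, as claimed.

**Attending to one class.** This step is unnecessary when $g=1$. Append $(2\gamma,-1)$ to a query and $(\mu\gamma_{i'},\mu\gamma_{i'}^2)$ to the key at $i'$. Here $\gamma$ is either a fixed class or the class of the querying position. Up to a term independent of $i'$, this adds $-\mu(\gamma-\gamma_{i'})^2$ to the logit.

In every head below, the rest of the logit has magnitude at most $1$. The attention mass outside $I_\gamma$ is therefore at most $\kappa e^{2-\mu}$. Each register and slot has norm at most $2^tB^{O(1)}/\eta$. So restricting the softmax exactly to $I_\gamma$ changes its output by at most $\eta^3$ per register or slot.

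**Centering.** In the first layer, each position attends uniformly to its own class and subtracts the average from its registers and slots. These then hold $\eta\tilde a_i$, $\tilde a_i/\eta$ and $2^t\tilde a_iM/\eta$, with error $O(\eta^3)$. An error of this size in the values changes any later attention output by $O(\eta^3)$. We may therefore apply Lemma A.1 with exactly centered values.

**Inversion.** Let row $i$ of $F_j$ be $\tilde a_if_j$, where $f_j$ is the Newton iterate for $\Sigma_{\gamma_i}$. Then $|F_j|\le2\kappa$ and
$$(F_{j+1})_i=2(F_j)_i-\operatorname*{avg}_{i'\in I_{\gamma_i}}\big((F_j)_i\cdot(F_j)_{i'}\big)\,\tilde a_{i'}.\tag{4}$$

For $j=0,\dots,t-1$, use one head that attends to the position's own class. Its queries and keys are the key register, and its values are the value register. It adds $-2^{j-1}$ times its output to the key register.

Write the key register before this head as $\eta2^{-j}\hat F_j$, and let $\Delta_j=|\hat F_j-F_j|$. Initially $\Delta_0=O(\eta^2)$. While $\Delta_j\le1$, the logits within the class have magnitude at most $9\kappa^2\eta^2$. By Lemma A.1, the output at $i$ is
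$$\eta4^{-j}\operatorname*{avg}_{i'\in I_{\gamma_i}}\big((\hat F_j)_i\cdot(\hat F_j)_{i'}\big)\,\tilde a_{i'}+O(\kappa^4\eta^3).$$
Thus $\hat F$ satisfies (4) with error $O(4^j\kappa^4\eta^2)$, and
$$\Delta_{j+1}\le(2+10\kappa)\Delta_j+O(4^j\kappa^4\eta^2).$$
By induction, $\Delta_j\le\kappa^{O(t)}\eta^2\le\eta$ for all $j\le t$.

**Simulation.** After core layer $l$, place an attention layer with one head for each slice $M_{l,h}$. This head attends to the class that stores the slice. Its queries are the columns $\hat Y_h$ of the current workspace $\hat Y$, its keys are the key register, and its values are the slot of $M_{l,h}$. Its output is added to the workspace.

Suppose $|\hat Y|\le B^{O(1)}$. The logits then have magnitude at most $\eta2^{-t}\kappa B^{O(1)}$. By Lemmas A.1 and A.2, the output of the head is
$$\hat Y_h\Big(\operatorname*{avg}_{i'}(\hat F_t)_{i'}^\top\tilde a_{i'}\Big)M_{l,h}+O\big(\eta\kappa^2B^{O(1)}\big)
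=\hat Y_hM_{l,h}+O\big((\zeta+\eta\kappa^2)B^{O(1)}\big).$$
There are at most $4D\le4B$ heads. So the layer applies $M_l$, with an error of the same form.

Let $e_l$ be the distance of the workspace from $Y^l$ after this layer, with $e_0\le\eta^3$. While $e_{l-1}\le1$, inequality (1) gives both $|\hat Y|\le B^{O(1)}$ and
$$e_l\le B^{O(1)}(e_{l-1}+\zeta+\eta\kappa^2).$$
By induction, $e_l\le B^{O(L)}(\zeta+\eta\kappa^2)$ for every $l$. By (2) and the choice of $\eta$, this is at most $\varepsilon$ when $c_0$ is large enough. ∎

**Proof of Corollary 3.2.** Use the code of Lemma 2.3. Since $s\le V$ below, $\log\kappa=O(\log(V/\rho))$.

If $k<16D$, take $g=1$ and $s=\min(D,\lfloor k/4\rfloor)\ge k/16$. Every diverse input is then spanning.

Otherwise take $s=D$ and $g=\min(3L,\lfloor k/(8D)\rfloor)$, and assign the tokens to classes independently and uniformly. In a fixed diverse input, the number of frequent tokens in a class is binomial with mean at least $8D$. By the Chernoff bound, it falls below $4D$ with probability at most $e^{-D}$. A union bound over the classes gives the stated probability.

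In both cases, (3) is $O(D+LD^2/k)$. For $g=3L$ and $s=D$ it equals $8D+4$. ∎

## C Proof of Theorem 3.3 (random universal transformer)

Let $J$ be the $n\times n$ matrix with all entries $1/n$. Put $A=(I-J)XC$ and $\Sigma=A^\top A/n$, and let $f_j$ be the Newton iterates for $\Sigma$.

Give the first layer the index $0$, and group the others into $N=t+L$ *stages*. Stage $j\le t$ is a single router layer. Stage $t+l$ is core layer $l$, with matrices $R_I^{(l)},R_O^{(l)}$, together with the router layer after it. We write $h\in j$ if head $h$ is a router of stage $j$.

Let $R_j$ concatenate the core input matrix, if any, and the router query and key matrices of stage $j$. Put $R_{N+1}=U$. These matrices have $p$ columns in total. Let $\mathcal R\in\mathbb R^{m\times d_0}$ concatenate them with all router value matrices. Finally, define
$$K_j=\sum_{h\in j}R_V^hR_O^h,\qquad\Pi_{i,j}=(I+K_{i+1})\cdots(I+K_{j-1}),\qquad\Pi_{i,i+1}=I.$$

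### C.1 Rank conditions

**Lemma C.1.** *The following hold almost surely.*

1. *The matrix $[R_Q^0,R_K^0,R_V^0,\mathcal R]$ has full column rank, and $R_O^0\mathcal R$ is invertible.*
2. *For every $h\in i$, the matrix*
$$R_O^h\,\big[\{R_j\}_{j>i},\ \{(\Pi_{i,j}-I)R_j\}_{j>i+1}\big]$$
*has full column rank.*
3. *Each $\Omega_l=R_O^{(l)}[R_Q^h]_{h\in t+l}\in\mathbb R^{D\times D}$ is invertible.*

*Proof.* Each condition asks that some minor be nonzero, and minors are polynomials in the weights. It suffices to give one witness for each condition separately. Coordinate selectors witness 1 and 3.

For 2, let the columns of $R_1,\dots,R_{N+1}$ be the first $p$ standard basis columns, and let $R_O^h=[I_{2p},0]$. If $i=N$, this is enough. Otherwise choose one $h'\in i+1$ and set all other router value matrices to zero. Let $R_V^{h'}R_O^{h'}$ send the $a$-th basis column to the $(p+a)$-th for $a\le p$, and vanish on the others. This map has rank $p$, so it factors as required. Now $\Pi_{i,j}-I=K_{i+1}$ for $j>i+1$, and the displayed matrix consists of distinct standard basis columns. ∎

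Fix a backbone satisfying Lemma C.1, and fix a target. For $0<\delta<1$, put $\tau_j=\delta^{N+1-j}$. Thus $\tau_{j-1}=\delta\tau_j$ and $\tau_N=\delta$. The notation $O_*(\cdot)$ allows constants that depend on the backbone, the target, $B$ and $\kappa$, but not on $\delta$, $n$ or $X$.

### C.2 What the embedding can prescribe

Impose $ER_Q^0=0$. The first layer then attends uniformly, and its output $Z^0$ satisfies
$$Z^0\mathcal R=X(E\mathcal R)+JX(ER_V^0)(R_O^0\mathcal R).$$
By condition 1, we can make this equal $X\Gamma+JX\Gamma'$ for any fixed matrices $\Gamma,\Gamma'$. For each $h\in i$, we require
$$Z^0R_V^h=AV_h/\tau_i,$$
where $V_h\in\mathbb R^{s\times2p}$ is chosen below. Let $\Psi_h$ be the attention matrix that this head actually computes, and put $G_h=\Psi_hA/\tau_i$.

Write the stream at the start of stage $j$ as $Z^0+Y_j$, so that $Y_1=0$. Let $H_j$ be the term added by the core layer of that stage, with $H_j=0$ for $j\le t$. With $Y_j'=Y_j+H_j$, we have exactly
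$$Y_{j+1}=Y_j'+JY_j'K_j+\sum_{h\in j}G_hV_hR_O^h+\sum_{h\in j}(\Psi_h-J)Y_j'R_V^hR_O^h.$$

Define a remainder $\Xi_j$ by
$$Y_j=\sum_{i<j}\sum_{h\in i}\Big[(I-J)G_hV_hR_O^h+JG_hV_hR_O^h\Pi_{i,j}\Big]+\Xi_j.\tag{5}$$
Then $\Xi_1=0$. Since $J^2=J$, substituting (5) into the recursion gives
$$\Xi_{j+1}=(\Xi_j+H_j)+J(\Xi_j+H_j)K_j+\sum_{h\in j}(\Psi_h-J)Y_j'R_V^hR_O^h.\tag{6}$$

Given any matrices $\Gamma_{h,j}$, condition 2 lets us choose $V_h$, as a linear function of them, so that
$$V_hR_O^hR_j=V_hR_O^h\Pi_{i,j}R_j=\Gamma_{h,j}\qquad\text{for all } j>i.$$
Multiplying (5) by $R_j$ now gives
$$(Z^0+Y_j)R_j=X\Gamma_j+JX\Gamma_j'+\sum_{i<j}\sum_{h\in i}G_h\Gamma_{h,j}+\Xi_jR_j,\tag{7}$$
and all the coefficient matrices are ours to choose. Apart from $\Xi_jR_j$, each stage can thus be given any linear expression in $X$, $JX$ and the earlier $G_h$.

### C.3 Defining the embedding

For each permitted core and each $\tau\in(0,1]$, there is a diagonal matrix $\Lambda_\tau$ with entries in $\{1,\tau\}$ such that
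$$\phi(Z\Lambda_\tau)=\tau\phi(Z).$$
It scales the attention values, the linear branch of the gate, or the ReLU input.

For $j\le t$, write $G_j$ for $G_h$, where $h$ is the only head of stage $j$. Define
$$\hat F_0=A,\qquad\hat F_j=2\hat F_{j-1}-G_j,$$
$$\hat X^0=XW_E,\qquad\hat X^l=\hat X^{l-1}W_S^l+[G_h]_{h\in t+l}\,\Omega_l^{-1}W_O^l .$$
These are linear expressions of the kind allowed in (7). We prescribe:

- in stage $j\le t$, the query $\tau_j\hat F_{j-1}$ and the key $\hat F_{j-1}$;
- in stage $j=t+l$, the core input $\hat X^{l-1}W_I^l\Lambda_{\tau_j}$, router queries $0$, and router keys $\hat F_t$;
- at the unembedding, $\hat X^LW_U$.

This fixes the coefficients in (7), then the $V_h$, and then $E$. None of them depends on the input. The coefficients $\Gamma_{h,j}$ are $O_*(1)$, so $\|V_h\|=O_*(1)$.

### C.4 The limit $\delta\to0$

Put $\Theta_l=\Omega_l\operatorname{diag}(f_t\Sigma,\dots,f_t\Sigma)\,\Omega_l^{-1}$, and define
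$$\bar X^0=X^0,\qquad\bar X^l=\bar X^{l-1}W_S^l+\phi_l(\bar X^{l-1}W_I^l)\,\Theta_lW_O^l.\tag{8}$$
These matrices are $O_*(1)$. We show by induction on $j$ that, for sufficiently small $\delta$:

- $|\Xi_j|=O_*(\tau_{j-1})$;
- the quantities computed before stage $j$ satisfy $G_h=O_*(1)$, $\hat F_i=Af_i+O_*(\delta)$ and $\hat X^l=\bar X^l+O_*(\delta)$.

The case $j=1$ is immediate. Assume the statements for some $j\le N$.

**Inversion stages.** Let $j\le t$. By (7) and $\tau_{j-1}=\delta\tau_j$, the query is $\tau_j(Af_{j-1}+O_*(\delta))$ and the key is $Af_{j-1}+O_*(\delta)$. Apply Lemma A.1 with the centered values $A/\tau_j$. It gives
$$G_j=Af_{j-1}^2\Sigma+O_*(\delta),$$
and hence $\hat F_j=Af_j+O_*(\delta)$.

**Simulation stages.** Let $j=t+l$. Since $\|\Lambda_{\tau_j}^{-1}\|\le1/\tau_j$, the core input is $(\bar X^{l-1}W_I^l+O_*(\delta))\Lambda_{\tau_j}$. By (1),
$$H_j=\tau_j\big(\phi_l(\bar X^{l-1}W_I^l)+O_*(\delta)\big)R_O^{(l)}.$$
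The routers read the stream after $H_j$ has been added. Their concatenated queries are therefore
$$\tau_j\big(\phi_l(\bar X^{l-1}W_I^l)\,\Omega_l+O_*(\delta)\big),$$
and their keys are $Af_t+O_*(\delta)$. Lemma A.1 gives
$$[G_h]_{h\in j}\,\Omega_l^{-1}=\phi_l(\bar X^{l-1}W_I^l)\,\Theta_l+O_*(\delta).$$
Hence $\hat X^l=\bar X^l+O_*(\delta)$.

**The remainder.** In both cases $H_j=O_*(\tau_j)$, and (5) shows that $Y_j'=O_*(1)$. The router logits are $O_*(\tau_j)$, so the first part of Lemma A.1 gives $(\Psi_h-J)Y_j'=O_*(\tau_j)$. Equation (6) now yields $\Xi_{j+1}=O_*(\tau_j)$. This completes the induction.

Applying (7) with $j=N+1$, we obtain
$$\mathrm{UT}(X,E)=\bar X^LW_U+O_*(\delta).$$
Choose $\delta$ so that the last term is at most $\varepsilon/2$.

### C.5 Comparison with the target

Suppose $t=t(\chi)$ and every $\Omega_l$ has condition number at most $\chi$. Then $\|\Theta_l-I\|\le\chi\zeta$. Let $e_l=|\bar X^l-X^l|$. While $e_{l-1}\le1$, equations (1) and (8) give
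$$e_l\le B^{O(1)}(e_{l-1}+\chi\zeta).$$
By induction and (2), $|\bar X^LW_U-\mathcal T(X)|\le B^{O(L)}\chi\zeta\le\varepsilon/2$. It remains to deal with the condition numbers.

**Part 1.** When $s=D$, each stage has one router. In stage $t+l$, prescribe the key $\hat F_t\Omega_l^{-\top}$ instead, and omit $\Omega_l^{-1}$ from the definition of $\hat X^l$. Then $\Omega_l$ cancels in the logits. The argument above holds with $\Theta_l=f_t\Sigma$, so we may take $\chi=1$.

**Part 2.** Let $M$ be a $D\times q$ standard Gaussian matrix with $q\ge D$, and let $0<\xi<1$. By Markov's inequality, $\|M\|\le\sqrt{Dq/\xi}$ except with probability $\xi$.

The squared distance from a row of $M$ to the span of the others is chi-squared with $\nu=q-D+1\ge q/D$ degrees of freedom. For $x\le1$, it is at most $\nu x$ with probability at most $(xe^{1-x})^{\nu/2}\le2\sqrt x$. So all $D$ distances exceed $\sqrt\nu\,\xi/D$ except with probability $2\xi$. The smallest singular value is at least the smallest distance divided by $\sqrt D$. Hence $M$ has condition number at most $D^{5/2}\xi^{-3/2}$, except with probability $3\xi$.

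Conditional on $R=R_O^{(l)}$, the matrix $\Omega_l$ is a scalar multiple of $(RR^\top)^{1/2}$ times a $D\times D$ standard Gaussian matrix. Apply the preceding bound to both factors, for every $l$, with $\xi=\beta/(6L)$. With probability at least $1-\beta$, every $\Omega_l$ has condition number at most $D^5(6L/\beta)^3$. ∎

## D Proof of Theorem 4.1 (lower bound on embedding dimension)

Put $d=\lfloor D/8\rfloor$, $L'=\lfloor L/4\rfloor$, $N_1=L'd$ and $N_2=\min(L',\lfloor w/D\rfloor)$. Then $N_1N_2d=\Omega(P)$.

For $i\in[N_1]$ and $j\in[N_2]$, let $X_{ij}$ be a context of length $n=N_1+N_2+k$. It contains $i$ copies of token $1$, $j$ copies of token $2$, and one copy of each of the tokens $4,\dots,k$. Token $3$ fills the remaining positions. Since $n\le LD+k$, these contexts are $(k,\rho)$-diverse.

**Lemma D.1.** *For any vectors $M_{ij}\in[0,1]^d$, there is a residual target, bounded on every $X_{ij}$, whose output at the last position of $X_{ij}$ begins with $M_{ij}$.*

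*Proof.* The state holds a constant $1$, indicators of tokens $1$ and $2$, two counters, $N_2$ buffers of width $d$, and an output block of width $d$. These take at most $5+w/4\le w$ coordinates. The first layer attends uniformly and multiplies the two frequencies by $n$. This writes $i$ and $j$ into the counters at the last position. All later attention layers have zero output matrices.

Let $R=8N_1$ and
$$\psi(z)=\frac{\sigma(R(z+1))-2\sigma(Rz)+\sigma(R(z-1))}{R}.$$
All three activations satisfy $|\sigma(z)-\max(z,0)|\le1$. So for integer $z$, the value $\psi(z)$ is within $4/R$ of $\mathbf 1[z=0]$. The matrices $\Psi_1=(\psi(i-i'))_{i,i'\le N_1}$ and $\Psi_2=(\psi(j-j'))_{j,j'\le N_2}$ are therefore within $1/2$ of the identity in the $\ell_\infty$ operator norm. Put $M'=(\Psi_1\otimes\Psi_2)^{-1}M$. Its entries have magnitude at most $4$.

The first $L'$ MLP layers write $\sum_{i'}\psi(i-i')M'_{i'j'}$ into buffer $j'$, for all $j'$ at once. This takes three hidden units for each $i'$, with the linear branch reading the constant, and so $3d$ units per layer.

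Each of the next $N_2$ MLP layers handles one $j'$. It adds $\psi(j-j')$ times buffer $j'$ to the output block, again with $3d$ units. The output is $((\Psi_1\otimes\Psi_2)M')_{ij}=M_{ij}$. All weights and states have norm $(LDk)^{O(1)}$. ∎

**Information required.** Draw the entries of $M$ independently and uniformly from the grid $\mathcal G=3\varepsilon\mathbb Z\cap[0,1]$. Let $r$ be the randomness of the simulator. Let $\hat M$ consist of the corresponding decoder outputs on all the $X_{ij}$, rounded to $\mathcal G$.

For each $(i,j)$, we have $\hat M_{ij}=M_{ij}$ with probability at least $2/3$. Independence of the $M_{ij}$ and Fano's inequality give
$$H(\hat M\mid r)\ \ge\ \sum_{i,j}I(M_{ij};\hat M\mid r)\ \ge\ N_1N_2\Big(\tfrac23d\log_2|\mathcal G|-1\Big)=\Omega\big(P\log(1/\varepsilon)\big).$$

A second family of targets gives $H(\hat M\mid r)=\Omega(kD\log(1/\varepsilon))$ by the same argument. These targets have all $W_O^l=0$ and return an independent vector of $\mathcal G^D$ for each of the $k$ tokens. We test them on the single context listing those tokens. So for one of the two families,
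$$H(\hat M\mid r)=\Omega\big((P+kD)\log(1/\varepsilon)\big).\tag{9}$$

**Part 1.** Given $r$, the table $\hat M$ is a function of $k$ rows of $E$. Hence $H(\hat M\mid r)\le mkb$, and (9) gives the claim.

**Part 2.** We use the sign-pattern bound of Karpinski and Macintyre [12]; see also [13, Chapters 7–8].

> Suppose each of $F_1,\dots,F_K:\mathbb R^a\to\mathbb R$ is computed by a straight-line program with real constants and at most $q\ge2$ operations from $+,-,\times,\div,\exp$, never dividing by zero. Then the vector $(\mathbf 1[F_i(\theta)>0])_{i\le K}$ takes at most $2^{(aq)^{O(1)}}K^a$ values as $\theta$ ranges over $\mathbb R^a$.

Fix $r$, and let $\theta$ consist of the $a=mk$ visible entries of $E$. On each test context, the backbone has at most $2^{Sn}$ on/off patterns of its ReLU units. Fixing a pattern gives a straight-line program of the stated kind, with $(Sn)^{O(1)}$ operations.

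For every context and pattern, list the ReLU inputs and the differences between the outputs and the midpoints of $\mathcal G$. The signs of these functions determine the true pattern, layer by layer, and then determine $\hat M$. There are at most $2^{(SLDk)^{O(1)}}/\varepsilon$ functions. Since $m\le S$, the sign-pattern bound gives
$$H(\hat M\mid r)\le mk\log_2(1/\varepsilon)+(SLDk)^{O(1)}.$$
For large enough $c_2$, the last term is at most half the lower bound in (9). Therefore $mk=\Omega(P+kD)$. ∎
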